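\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[noadjust]{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\vc}{v_{\rm c}}

\title{\LARGE \bf A Sharp Threshold Between Entrainment and Chaos in Neuron Growth with Dosing at Soma and Slow Tubulin Degradation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the dose and the intervals of a regenerative therapy presupposes that the schedule determines the axon length. We find when this is true for the nonlinear moving-boundary model of axon growth with Robin or Neumann actuation at the soma. We assume that tubulin degradation is slow but exceeds the production caused by the Robin term, that the length stays within a bounded number of diffusion lengths of its untreated value, and that the dose and the initial concentration profile have the corresponding size. The answer depends on one explicit number $\Lambda$. If $\Lambda<2$, any two solutions with nonnegative concentration and the same schedule converge to each other exponentially, whatever the intervals. If $\Lambda>2$, a periodic input, allowed to change sign, makes the length chaotic while the concentration stays positive. If $\Lambda$ is sufficiently large, identical nonnegative injections at equal intervals already cause chaos, although constant delivery of the same mean dose gives convergence. We also find the sharp lower bound on the soma concentration that restores entrainment. The proofs reduce the PDE to a damped Toda oscillator, with errors controlled uniformly in time.
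\end{abstract}

\section{Introduction}

Injured axons can regrow when the enzyme ChABC removes the molecules that inhibit them. The enzyme loses its activity quickly at body temperature, so it has to be injected repeatedly or released from a sustained source \cite{lee}. Demir, Koga and Krstic \cite{source} ask which amounts and which intervals bring an axon to a desired length, and they represent the therapy by an input at the soma. Behind this question lies a more basic one: does a dosing schedule determine the length at all? If it does, we say that the axon is \emph{entrained}, and a schedule can be designed once and reused. If it does not, identical neurons under identical treatment can behave differently forever.

The model used in \cite{source} is due to Diehl et al.\ \cite{diehl14}. It couples a reaction-diffusion-advection PDE for tubulin with two nonlinear ODEs at a moving boundary. Its steady states are classified in \cite{diehl14} and its transients are simulated in \cite{diehl16}. For a related model, a linear analysis found no instability \cite{mclean}. Oscillations have been obtained in models that add an extracellular or a delayed signaling loop \cite{mironov,folz}. On the control side, there are backstepping designs with state feedback \cite{demir21}, output feedback \cite{demir22}, dynamic event-triggering \cite{source} and periodic event-triggering \cite{demir24}. All of these are local results near one steady state. To our knowledge, no published theorem describes the response of the nonlinear model to a persistent schedule that moves the axon far from a steady state.

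For ODEs, entrainment is usually derived from contraction or convergence properties \cite{pavlov,russo}, and it can fail in simple biomolecular models \cite{nikolaev}. The oscillator that we extract from the axon model is the Toda oscillator, which is known from laser physics \cite{oppo} and whose forced bifurcations were computed in \cite{kurz}. To prove chaos we use topological horseshoes \cite{kennedy} in the form of stretching along paths \cite{papini}. One of our two horseshoes adapts the linked-twist argument, as used for example in \cite{pascoletti}.

This paper studies the limit of slow degradation, for doses, lengths and initial profiles in the range fixed in Section \ref{sec:model}. The range is bounded in rescaled variables, but the bound is arbitrary, so the dynamics are fully nonlinear. With $\Lambda$ defined in \eqref{Lambda}, the contributions are (i) exponential entrainment of nonnegative solutions to every schedule when $\Lambda<2$, (ii) chaos with positive concentration under a periodic input of unrestricted sign for every $\Lambda>2$, (iii) chaos under identical nonnegative injections when $\Lambda$ is sufficiently large, and (iv) the sharp floor on the soma concentration that guarantees entrainment, together with a basal infusion that enforces it.

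\section{Modeling of Axon Growth}\label{sec:model}

This section recalls the model, fixes the regime and introduces the error system.

\subsection{Axon growth model by a moving boundary PDE}

The tubulin concentration $c$ on $0<x<l(t)$, the concentration $c_{\rm c}(t)=c(l(t),t)$ in the growth cone, and the length $l$ satisfy
\begin{align}
&c_t=Dc_{xx}-ac_x-gc,\label{m1}\\
&c_x(0,t)+b\,c(0,t)=-q_{\rm s}(t),\label{m2}\\
&l_{\rm c}\dot c_{\rm c}=(a-gl_{\rm c})c_{\rm c}-Dc_x(l,t)\notag\\
&\qquad\quad-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty),\label{m3}\\
&\dot l=r_{\rm g}(c_{\rm c}-c_\infty).\label{m4}
\end{align}
Here $D$, $a$ and $g$ are the diffusivity, the transport velocity and the degradation rate. The constants $l_{\rm c},r_{\rm g},\tilde r_{\rm g},c_\infty$ describe the cone. All of them are positive, and $b\ge0$. The actuation of \cite{source,demir24} is $b=1$, and $b=0$ is Neumann actuation.

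Inputs are piecewise smooth, with finitely many jumps in bounded time. This includes zero-order holds and rectangular injections. We use the standard local theory. For $H^1$ initial data there is a unique solution in $H^{2,1}$, which depends continuously on the data. It is smooth for $t>0$, except at $x=0$ just after a jump. It continues as long as $l$, $1/l$ and $\|c\|_{H^1}$ remain bounded. Indeed, after mapping the domain to $(0,1)$, a given $c_{\rm c}\in H^1(0,T)$ determines $l$ and a linear problem for $c$. Its solution has $c_x(l,\cdot)\in H^{1/4}\subset L^4$ \cite{lions}, so \eqref{m3} returns $c_{\rm c}\in W^{1,4}$. This map is a contraction in $H^1(0,T)$ for small $T$. Smoothness follows from linear regularity theory \cite{lsu}.

\subsection{Scaling and steady-state solution}

From now on length is measured in units of the diffusion length $D/a$, time in units of $D/a^2$, and concentration in units of $c_\infty$. Set $q=Dq_{\rm s}/(ac_\infty)$ and
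\begin{gather*}
\eps=\frac{Dg}{a^2},\quad \beta=\frac{Db}{a},\quad \lambda=\frac{al_{\rm c}}{D},\quad \nu=\frac{r_{\rm g}c_\infty}{a},\\
\rho=\frac{\tilde r_{\rm g}l_{\rm c}}{r_{\rm g}c_\infty},\qquad \theta=1-\frac{ab+Db^2}{g}.
\end{gather*}
Then $\eps-\beta-\beta^2=\theta\eps$, and the model becomes
\begin{align*}
&c_t=c_{xx}-c_x-\eps c,\qquad c_x(0,t)+\beta c(0,t)=-q,\\
&\lambda\dot c_{\rm c}=(1-\eps\lambda)c_{\rm c}-c_x(l,t)-(c_{\rm c}+\rho)\dot l,\\
&\dot l=\nu(c_{\rm c}-1).
\end{align*}
\emph{Throughout, $\lambda,\nu,\rho>0$ and $\theta\in(0,1]$ are fixed and $\eps$ is small.} In particular $0\le\beta\le\eps$. Every such choice with $\theta<1$ is realized by positive parameters with $b=1$, and $\theta=1$ corresponds to $b=0$. The decisive number is
\begin{equation}\label{Lambda}
\Lambda=\frac{1+\lambda}{\rho\theta}
=\Big(1+\frac{al_{\rm c}}D\Big)\frac{r_{\rm g}c_\infty}{\tilde r_{\rm g}l_{\rm c}}\,\frac{g}{g-ab-Db^2}.
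\end{equation}

Write $\xi=x-l$. The steady state of length $l$ is $K_+e^{m_+\xi}+K_-e^{m_-\xi}$, where \cite{diehl14}
\[
m_\pm=\frac{1\pm\sqrt{1+4\eps}}2,\qquad K_\pm=\frac12\pm\frac{1-2\eps\lambda}{2\sqrt{1+4\eps}}.
\]
When $\eps l$ is small, its input is $\theta(1+\lambda)\eps^2-e^{-l}$ to leading order. An untreated axon therefore rests near the length $l_*$ given by
\[
e^{-l_*}=\theta(1+\lambda)\eps^2 .
\]
We introduce the slow time $s$, the length deviation $y$, the soma concentration $u$ and the dose rate $p$ by
\begin{equation}\label{slow}
s=\theta\eps t,\quad y=l-l_*,\quad u=\frac{c(0,t)}{(1+\lambda)\eps},\quad p=e^{l_*}q .
\end{equation}
A dot denotes $d/dt$, and a prime on a function of time denotes $d/ds$. We put $\mu=\eps l_*=O(\eps\log(1/\eps))$.

\subsection{Reference error system}

Let $v=c-e^{\xi}$ and $\vc=v(l,t)$, so that $\dot l=\nu\vc$. For a function $h$ on the moving domain, with $h_{\rm c}(t)=h(l(t),t)$, define
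\begin{align*}
\cL h&=h_t-h_{xx}+h_x+\eps h-\nu h_{\rm c}e^\xi,\\
\cB h&=-h_x(0,t)-\beta h(0,t),\\
\cT h&=\lambda\dot h_{\rm c}+h_x(l,t)-h_{\rm c}+\nu(1+\rho)h_{\rm c}.
\end{align*}
The model is then equivalent to $\dot l=\nu\vc$ together with
\begin{equation}\label{err}
\begin{gathered}
\cL v=-\eps e^\xi,\qquad \cB v=q+(1+\beta)e^{-l},\\
\cT v=-\eps\lambda(1+\vc)-\nu\vc^2 .
\end{gathered}
\end{equation}

\begin{definition}
For $R\ge1$, a state is \emph{$R$-regular} if $|y|\le R$, $\|v\|_\infty\le R\eps$ and $\|v_x\|_\infty\le R\eps$.
\end{definition}

Steady states with $y$ in a bounded set are $R$-regular for an $R$ independent of $\eps$. Below, the constants $C$ and $K$, the bounds $O(\cdot)$, and the meaning of ``small $\eps$'' may depend on $\lambda,\nu,\rho,\theta$ and on the numbers fixed in each statement. They do not depend on time or on the particular input.

\section{Reduction to a Toda Oscillator}

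We use the following \emph{touching principle}. Suppose that $h$ is positive on $[0,l(t)]$ for $t_0\le t<t_1$ and vanishes somewhere at time $t_1$. If the zero is interior, then $\cL h\le0$ there. If it is at $x=0$, then $\cB h\le0$. If it is at $x=l$, then $\cT h\le0$. All three statements follow from the signs of the derivatives at a minimum and from $h_{\rm c}\ge0$. At a jump of the input we use left limits.

\begin{lemma}\label{lem:bar}
Let $A=5/(\nu\rho)$, $B=\nu(1+A)+2$, $\beta_1=\beta+\theta\eps/2$ and
\[
\psi=e^{-\beta_1x}+(A-B\xi)e^\xi .
\]
If $|y|\le R$, $|\dot l|\le K\eps$ and $\eps$ is small, then $\frac12\le\psi\le\bar\psi:=1+A+B$ and
\[
\cL\psi\ge e^\xi+\frac{\theta\eps}3,\qquad \cB\psi\ge\frac{\theta\eps}3,\qquad \cT\psi\ge1 .
\]
\end{lemma}

\begin{proof}
On $[0,l]$ we have $e^{-\beta_1x}=1+O(\mu)$ and $\dot l\xi=O(\mu)$. Also $\eps-\beta_1-\beta_1^2=\theta\eps/2+O(\eps^2)$. Differentiation gives
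\begin{align*}
\cL\psi&\ge\tfrac{\theta\eps}2(1+O(\mu))+\big(B-\nu(1+A)+O(\mu)\big)e^\xi,\\
\cB\psi&=\tfrac{\theta\eps}2+O(le^{-l})=\tfrac{\theta\eps}2+O(\eps\mu),\\
\cT\psi&=\nu\rho(1+A)-3+O(\mu).
\end{align*}
The claims follow from the choice of $A$ and $B$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Let the initial state be $R$-regular, let $|p|\le R$, and let $\eps$ be small. As long as $|y|\le R$, the solution continues and
\begin{equation}\label{apriori}
|v|\le K\eps\ \ (t\ge0),\qquad |v_x|\le K\eps e^{\xi/2}\ \ (t\ge t_\eps),
\end{equation}
where $t_\eps=5(1+\lambda)\log(1/\eps)$. If $v_x(\cdot,0)=0$, one may take $t_\eps=0$.
\end{lemma}

\begin{proof}
Choose $K_1>2R+2\lambda$ so large that $|\cB v|<K_1\theta\eps^2/3$ whenever $|y|\le R$. Initially $|v|<K_1\eps\psi$. Up to the first time of equality we have $\dot l=O(\eps)$, so Lemma \ref{lem:bar} applies, and $|\cT v|\le2\lambda\eps$. By \eqref{err}, the three operators $\cL,\cB,\cT$ are then strictly positive on $K_1\eps\psi\pm v$. The touching principle excludes equality, which proves the first bound.

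The derivative $h=v_x$ satisfies
\[
h_t-h_{xx}+h_x+\eps h=(\dot l-\eps)e^\xi,\qquad h(0,t)=O(\eps^2).
\]
Substituting $\dot v_{\rm c}=v_t+v_x\dot l$ and the PDE into the last equation of \eqref{err} gives, at $x=l$,
\[
\lambda h_x+(1-\lambda+\lambda\dot l)h=\vc-(1+\lambda+\rho+\vc)\dot l=O(\eps).
\]
Consider
\[
\psi_1=\big(1+\eps^{-1}e^{-t/(5+5\lambda)}\big)\big(e^{\xi/2}+\lambda e^\xi\big).
\]
The interior operator applied to $\psi_1$ is at least $e^{\xi/2}/5$. The boundary operator at $x=l$ is at least $1+\lambda/2+O(\eps)\ge1$. Moreover $\psi_1(0,t)\ge e^{-l/2}\ge\eps/C$ and $\psi_1(x,0)\ge1/C$. The comparison principle for this linear problem gives $|h|\le K_2\eps\psi_1$ for a constant $K_2$. This proves the second bound and the continuation. If $h(\cdot,0)=0$, the first factor of $\psi_1$ can be replaced by $1$.
\end{proof}

The slow dynamics are carried by two moments of $v$. Write $\langle f\rangle=\int_0^lvf\,dx+\lambda\vc f(l)$, and set
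\begin{gather*}
f_1=e^{-(1+\beta)x},\qquad f_2=1-(1+\beta)xf_1,\\
U=\frac{\langle f_1\rangle}{(1+\lambda)\eps},\qquad Y=y+\frac{\langle f_2\rangle}\rho .
\end{gather*}

\begin{lemma}\label{lem:red}
In the setting of Lemma \ref{lem:apriori}, as long as $|y|\le R$, we have $Y=y+O(\mu)$ and
\begin{equation}\label{pert}
\begin{aligned}
Y'&=\Lambda(U-1)+O(\mu),\\
U'&=-U+e^{-Y}+p+O(\mu).
\end{aligned}
\end{equation}
For $t\ge t_\eps$ we also have
\begin{equation}\label{pos}
U=u+O(\eps),\qquad \min_xc\ge c(0,t)-C\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both $f_1$ and $f_2$ satisfy $f(0)=1$ and $f_x(0)=-(1+\beta)$. For such $f$, two integrations by parts in \eqref{err} give the exact identity
\begin{align}
\frac d{dt}\langle f\rangle={}&q+(1+\beta)e^{-l}+\int_0^lv\,(f_{xx}+f_x-\eps f)\,dx\notag\\
&+(\dot l-\eps)\int_0^le^\xi f\,dx+(\lambda\dot l-1)\vc f_x(l)\notag\\
&-f(l)\big[(1+\rho)\dot l+\eps\lambda(1+\vc)\big].\label{moment}
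\end{align}
The traces $v(0,t)$ and $v_x(l,t)$ have canceled.

For $f_1$, the weight in the first integral is $-\theta\eps f_1$. Also $f_1(l)=O(\eps^2)$ and $\int_0^l e^\xi f_1\,dx=O(\eps^2l)$.

For $f_2$, the weight is $f_1+f_3$, where $\|f_3\|_{C^1[0,\infty)}=O(\eps)$. The numbers $f_2(l)-1$, $f_{2,x}(l)$ and $\int_0^l e^\xi f_2\,dx-1$ are $O(\eps^2l^2)$. Hence
\begin{align}
\tfrac d{dt}\langle f_1\rangle&=-\theta\eps\langle f_1\rangle+q+e^{-l}+\eps^2E_1,\label{mom1}\\
\tfrac d{dt}\big(\rho l+\langle f_2\rangle\big)&=\langle f_1\rangle-(1+\lambda)\eps\notag\\
&\quad+q+\textstyle\int_0^lvf_3\,dx+\eps E_2 .\label{mom2}
\end{align}
Here $E_1$ and $E_2$ are explicit functions of $(y,\vc/\eps)$ alone. On bounded sets they are $O(\mu)$, together with their first derivatives. By \eqref{apriori}, $\langle f_2\rangle=O(\mu)$ and $q+\int_0^l vf_3\,dx=O(\eps\mu)$. Passing to the variables \eqref{slow} yields \eqref{pert}.

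For $t\ge t_\eps$ we have $\int_0^l|v_x|f_1\,dx\le2K\eps e^{-l/2}=O(\eps^2)$. One integration by parts gives $\langle f_1\rangle=v(0,t)+O(\eps^2)$, and so $U=u+O(\eps)$. Finally,
\[
c\ge v(0,t)+e^\xi-2K\eps e^{\xi/2}\ge v(0,t)-K^2\eps^2,
\]
and $v(0,t)=c(0,t)-e^{-l}$.
\end{proof}

Dropping the errors in \eqref{pert} leaves the \emph{reduced system}
\begin{equation}\label{toda}
y'=\Lambda(u-1),\qquad u'=-u+e^{-y}+p .
\end{equation}
This is the damped Toda oscillator $y''+y'=\Lambda(e^{-y}-1+p)$. Its solutions exist for all positive times: the bound $u'\ge-u+p$ controls $u$ and $y$ from below, and hence $u'+u$ from above. The constraint $u\ge0$ says that the axon cannot retract faster than $\Lambda$, which is the meaning of this number.

\section{Periodic Dosing of the Reduced System}

In this section we construct periodic inputs that stretch and fold the phase plane of \eqref{toda}. The definition allows a small error, so that it can later be applied to the PDE.

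\begin{definition}\label{def:hs}
Let $p$ be $T$-periodic in $s$, and let $\Phi$ be the period map of \eqref{toda}. Let $Q\subset\mathbb R^2$ be compact, with two disjoint closed subsets called its sides. A \emph{crossing} is a path in $Q$ that joins the sides, and we require that one exists. We say that $p$ has a \emph{horseshoe above $u_*$} if, for some such $Q$, there are $\delta>0$, $s_*\in[0,T]$ and $y_-<y_+$ with the following property.

Let $\Gamma$ be a crossing, and let $\tilde\Gamma$ be a continuous path with $|\tilde\Gamma-\Phi\circ\Gamma|\le\delta$. Then for each sign $\pm$ there is a closed parameter interval on which
\begin{enumerate}
\item $\tilde\Gamma$ is a crossing, and
\item the solutions of \eqref{toda} starting on $\Gamma$ satisfy $u\ge u_*+\delta$ on $[0,T]$ and $\pm(y(s_*)-y_\pm)\ge0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ramp}
If $\Lambda(1-u_*)>2$, then some smooth periodic $p$ has a horseshoe above $u_*$.
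\end{lemma}

\begin{proof}
Choose $\Lambda_1>2$ and $\eta_0>0$ with $\Lambda_1+4\eta_0=\Lambda(1-u_*)$.

\emph{Step 1: change of input.} Let $k(s)>0$ be smooth and periodic, with $k'\le\Lambda_1k$. Define
\[
\bar y=\log(\Lambda/k),\quad \bar u=1+\bar y'/\Lambda,\quad p=\bar u'+\bar u-e^{-\bar y}.
\]
The substitution $y=\bar y+z$, $u=\bar u+(w-z)/\Lambda$ turns \eqref{toda} into
\begin{equation}\label{zw}
z'=w-z,\qquad w'=-k(s)(1-e^{-z}).
\end{equation}
Since $\bar u\ge1-\Lambda_1/\Lambda$, the bound $|w-z|\le3\eta_0$ implies $u\ge u_*+\eta_0/\Lambda$.

\emph{Step 2: one ramp.} Take $k=e^{\Lambda_1s}$ in \eqref{zw}. For each $w_0$ there is a unique solution tending to $(w_0,w_0)$ as $s\to-\infty$. Indeed, the equations
\begin{align*}
w(s)&=w_0-\int_{-\infty}^sk\,(1-e^{-z})\,d\sigma,\\
z(s)&=\int_{-\infty}^se^{\sigma-s}w(\sigma)\,d\sigma
\end{align*}
define a contraction near $s=-\infty$, uniformly for $w_0$ in bounded complex sets. Real solutions extend to all $s$ because $w'\ge-k$. Thus $F_\tau(w_0):=w(\tau)$ is real analytic on $\mathbb R$, with $F_\tau(0)=0$. It is not constant, because $F_\tau(w_0)\ge w_0-e^{\Lambda_1\tau}/\Lambda_1$.

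Its derivative at $w_0=0$ is $M(\tau)=\zeta(\tau)+\zeta'(\tau)$, where $\zeta''+\zeta'+e^{\Lambda_1s}\zeta=0$ and $\zeta(-\infty)=1$. The function $\zeta$ is a nonzero multiple of $e^{-s/2}J_{1/\Lambda_1}(2e^{\Lambda_1s/2}/\Lambda_1)$. The asymptotics of the Bessel function give constants $M_0\ne0$ and $\phi_0$ such that
\[
M(\tau)=M_0e^{(\Lambda_1-2)\tau/4}\Big[\cos\Big(\tfrac2{\Lambda_1}e^{\Lambda_1\tau/2}+\phi_0\Big)+o(1)\Big]
\]
as $\tau\to\infty$. Because $\Lambda_1>2$, there are $\tau_1$ with $M(\tau_1)>1$ and $\tau_0$ with $M(\tau_0)=0$. This zero is simple: $M'=-k\zeta$, and $\zeta$ and $\zeta'$ cannot vanish together.

\emph{Step 3: fold and stretch.} Choose $\eta>0$ so small that $dF_{\tau_1}/dw_0>1$ on $[-2\eta,2\eta]$, and that the solutions of Step 2 with $|w_0|\le2\eta$ satisfy $|z|,|w|\le\eta_0/2$ for $s\le\max(\tau_0+1,\tau_1)$. Let $S_j$ be the image of $[-2\eta,2\eta]$ under the $j$-th iterate of the local inverse of $F_{\tau_1}$. These are nested intervals around $0$ that shrink to $0$.

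By analyticity, there is $w_2\in(0,\eta)$ with $F_{\tau_0}(w_2)\ne0$. Choose $\tau_2<\tau_0+1$ close to $\tau_0$ with $M(\tau_2)F_{\tau_2}(w_2)<0$. For a small $w_1\in(0,w_2)$, the values of $F_{\tau_2}$ at $-w_1,w_1,w_2$ are nonzero and alternate in sign. Fix $j$ so large that these values lie outside $S_j$.

There are then closed intervals $I_-\subset(-w_1,w_1)$ and $I_+\subset(w_1,w_2)$ that $F_{\tau_2}$ maps onto $S_j$, sending their two endpoints to the two endpoints of $S_j$. Hence $F=F_{\tau_1}^{\,j}\circ F_{\tau_2}$ sends the endpoints of each $I_\pm$ to $-2\eta$ and $2\eta$, in some order. All intermediate images of $I_\pm$ lie in $[-2\eta,2\eta]$.

\emph{Step 4: the periodic input.} Let one period of $k$ consist of the ramp restricted to $[-n,\tau_2]$, followed by $j$ copies of the ramp restricted to $[-n,\tau_1]$. For large $n$, every jump of this periodic function is downward.

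Consider a solution that enters a ramp at a point $(z_0,w_0)$ of a bounded set, and compare it with the solution of Step 2. Since $e^{\Lambda_1 s}$ is integrable at $-\infty$, Gronwall's inequality bounds the difference by $O(e^{-n})$ in $w$, and by $|z_0-w_0|e^{-(s+n)}+O(e^{-n})$ in $z$.

Let $Q=\{|z|\le\eta_0,\ |w|\le\eta\}$, with sides $w=\pm\eta$. Uniformly for $(z_0,w_0)\in Q$ with $w_0\in I_\pm$, the following hold as $n\to\infty$.
\begin{itemize}
\item At the end of the period, $w=F(w_0)+o(1)$ and $|z|\le\eta_0/2+o(1)$.
\item Throughout the period, $|w-z|\le5\eta_0/2+o(1)$.
\item At time $s_*=n/2$ after the start, $z=w_0+o(1)$.
\end{itemize}
Fix a large $n$ and mollify $\log k$. This preserves $k'\le\Lambda_1k$ and changes $k$ arbitrarily little in $L^1$, so the three properties persist with arbitrarily small errors.

Every crossing contains a subpath along which $w$ stays in $I_\pm$ and runs between its endpoints. Any path close to the image of this subpath has $|z|\le\eta_0$ and runs between $w<-\eta$ and $w>\eta$. It therefore contains a crossing. The second property gives the bound on $u$. The third gives the levels $y_\pm$, since $I_-$ lies strictly to the left of $I_+$.
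\end{proof}

\begin{lemma}\label{lem:kick}
There is an absolute constant $\Lambda_0$ such that, for each $\Lambda\ge\Lambda_0$, some periodic $p\ge0$ has a horseshoe above $0$, has mean less than $1$, and consists of one rectangular pulse per period.
\end{lemma}

\begin{proof}
In the variables $\sigma=\sqrt\Lambda\,s$ and $P=\sqrt\Lambda(u-1)$, system \eqref{toda} reads
\begin{equation}\label{ham}
\frac{dy}{d\sigma}=P,\qquad \frac{dP}{d\sigma}=e^{-y}-1+p-\frac P{\sqrt\Lambda}.
\end{equation}
First omit the last term and take $p=0$. The nonconstant orbits are the closed level curves of $H=P^2/2+e^{-y}+y-1$, which surround the origin. On such a curve $y$ exceeds $H$ somewhere, while $|P|\le\sqrt{2H}$. The period therefore tends to infinity with $H$. Hence there are levels $0<H_1<H_2<4H_1$ with different periods. Let $\mathcal A=\{H_1\le H\le H_2\}$.

Consider the kick $P\mapsto P+\sqrt{2H_1}$. It sends the points of $\mathcal A$ with $y=0$, $P>0$ into $\{H>H_2\}$, and those with $y=0$, $P<0$ into $\{H<H_1\}$. So, for a small $\eta>0$, it sends $\mathcal A\cap\{|y|\le2\eta\}$ to a distance greater than $\eta$ from $\mathcal A$. Let $Q=\mathcal A\cap\{|y|\ge\eta\}$, with sides $H=H_1$ and $H=H_2$.

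The polar angle varies by less than $\pi$ along any crossing. Since the two sides rotate with different periods, there is $T_0>\sqrt{2H_1}$ such that the angle varies by more than $3\pi$ along the time-$T_0$ image of every crossing. This image has a subpath in $\mathcal A\cap\{y\ge0\}$ that joins the two halves of the $P$-axis, and another in $\mathcal A\cap\{y\le0\}$.

After the kick and any continuous perturbation of size at most $\eta$, each of these subpaths joins $\{H<H_1\}$ to $\{H>H_2\}$. Each thus has a piece in $\mathcal A$ joining the two levels. That piece comes from points with $\pm y>2\eta$, and the kick does not change $y$. It therefore lies in $Q$ and is a crossing.

Now replace the kick by a short rectangular pulse of area $\sqrt{2H_1}$, and then restore the last term of \eqref{ham} with $\Lambda$ large. The period map changes by less than $\eta/2$ on $Q$, and $u=1+P/\sqrt\Lambda\ge1/2$ throughout the period. Definition \ref{def:hs} holds with $s_*=T$ and $y_\pm=\pm\eta$. The mean of $p$ is less than $\sqrt{2H_1}/T_0<1$.
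\end{proof}

\section{Main Results}

We now return to the full model \eqref{m1}--\eqref{m4}, in the units of Section \ref{sec:model}, with $\lambda,\nu,\rho>0$ and $\theta\in(0,1]$ fixed.

\subsection{Entrainment}

\begin{theorem}\label{thm:ent}
Let $R\ge1$, and let $u_*\in\mathbb R$ satisfy
\begin{equation}\label{floor}
\Lambda(1-u_*)<2 .
\end{equation}
There are $\eps_0,C,\gamma>0$ such that the following holds for $0<\eps<\eps_0$. Consider two solutions with $R$-regular initial states and inputs $|p_i|\le R$. Assume that $|y_i|\le R$ for $s\ge0$ and $u_i\ge u_*$ for $s\ge R$. Then, for all $s\ge0$,
\begin{equation}\label{iss}
|l_1-l_2|+\max_{x\le\min(l_1,l_2)}|c_1-c_2|\le C\big(e^{-\gamma s}+\Delta\big),
\end{equation}
where $\Delta=\sup|p_1-p_2|$. In particular, if $\Lambda<2$, one may take $u_*=0$, and the condition on $u_i$ holds whenever the concentrations are nonnegative.
\end{theorem}

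No dwell-time and no bound on the intervals is assumed. The term $\Delta$ can be, for example, the holding error of an event-triggered implementation.

Lemma \ref{lem:red} alone would give convergence only up to an error $O(\mu)$. To remove this error, we show that the remainders in \eqref{pert} are Lipschitz with a small constant. Put
\[
z=l_1-l_2,\quad Z=Y_1-Y_2,\quad W=Z+\Lambda(U_1-U_2),
\]
and $k=\Lambda\int_0^1e^{-Y_2-\tau Z}d\tau$, so that $\Lambda(e^{-Y_1}-e^{-Y_2})=-kZ$.

\begin{lemma}\label{lem:diff}
Under the assumptions of Theorem \ref{thm:ent}, there are $\kappa>0$ and a function $0<N\le C$ on $t\ge t_\eps+1$ such that the left side of \eqref{iss} is at most $CN$, and
\begin{align}
Z'&=W-Z+O(\mu N),\quad W'=-kZ+O(\mu N),\label{ZW}\\
N'&\le-\kappa N+C(|Z|+\Delta).\label{Nineq}
\end{align}
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to $0$ on $(-\infty,-8R-1]$ and to $1$ on $[-1,\infty)$, with derivative between $0$ and $1/(4R)$. We form $\xi$, $\psi$ and $\cL,\cB,\cT$ with $l=l_2$. The map $X=x+z\chi(\xi)$ sends $[0,l_2]$ onto $[0,l_1]$, and $\frac12\le X_x\le\frac32$. It is the identity near the soma and a translation near the tip. Set $d=v_1(X,t)-v_2(x,t)$. Then $\dot z=\nu d_{\rm c}$, and \eqref{err} gives
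\begin{align*}
\cL d={}&(\dot l_1-\eps)(e^{X-l_1}-e^\xi)+v_{1,xx}(1-X_x^2)\\
&+v_{1,x}(X_t-X_{xx}+X_x-1).
\end{align*}
The last two terms vanish for $\xi\le-8R-1$. Where $X_x\ne1$, the point $X$ is at distance at least $1$ from both ends of the first axon. There $|v_{1,xx}|\le C\eps$ for $t\ge t_\eps+1$, by \eqref{apriori} and the interior gradient estimate for the equation of $v_{1,x}$. Therefore
\begin{equation}\label{dsrc}
\begin{gathered}
|\cL d|\le C_0\eps(|z|+|d_{\rm c}|)e^\xi,\\
|\cB d|\le C_0\eps^2(|z|+\Delta),\qquad |\cT d|\le C_0\eps|d_{\rm c}|.
\end{gathered}
\end{equation}

Put $\kappa_1=\theta/(3\bar\psi)$ and $C_1=6C_0/\theta$, and choose $C_2>C_1(\kappa_1+C_1\nu\bar\psi)$. Define $N$ by
\begin{equation}\label{Ndef}
\dot N=-\kappa_1\eps N+C_2\eps(|z|+\Delta).
\end{equation}
Take $N(t_\eps+1)$ to be a constant so large that
\begin{equation}\label{cone}
|d|<\eps N\psi,\qquad C_1(|z|+\Delta)<N
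\end{equation}
hold at that time. Then $N$ is positive and bounded. We claim that \eqref{cone} persists.

At a first time of failure, both inequalities still hold non-strictly. Since $\dot N\ge-\kappa_1\eps N$, Lemma \ref{lem:bar} gives
\begin{gather*}
\cL(\eps N\psi)\ge\eps Ne^\xi,\qquad \cB(\eps N\psi)\ge\theta\eps^2N/3,\\
\cT(\eps N\psi)\ge\eps N/2 .
\end{gather*}
For small $\eps$ these strictly exceed the bounds in \eqref{dsrc}. The touching principle excludes equality in the first part of \eqref{cone}. Equality in the second part would give
\[
\dot N=(C_2/C_1-\kappa_1)\eps N>C_1\nu\bar\psi\eps N\ge C_1|\dot z|,
\]
which is impossible at a first contact. This proves \eqref{cone}. Together with \eqref{apriori}, it bounds the left side of \eqref{iss} by $CN$.

For $f\in C^1$ with bounded norm, the substitution $x\mapsto X$ and \eqref{cone} give
\[
\Big|\int_0^{l_1}v_1f\,dx-\int_0^{l_2}v_2f\,dx\Big|\le C\mu N\|f\|_{C^1}.
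\]
Hence $Z=z+O(\mu N)$, and \eqref{Nineq} follows from \eqref{Ndef}.

Finally, subtract \eqref{mom1} and \eqref{mom2} for the two solutions. The arguments $(y,\vc/\eps)$ differ by $O(N)$, so $E_1$ and $E_2$ differ by $O(\mu N)$. The terms $q+\int vf_3\,dx$ differ by $O(\eps\mu N)$. The terms $e^{-y}-e^{-Y}=e^{-y}(1-e^{-\langle f_2\rangle/\rho})$ differ by $O(\mu N)$. Thus the remainders in \eqref{pert} differ by $O(\mu N)$, which is \eqref{ZW}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
For $s\le R$, estimate \eqref{iss} follows from \eqref{apriori}. Let $s\ge R$, so that $t\ge t_\eps+1$ for small $\eps$. The function $k$ lies between two positive constants. By \eqref{pert} and \eqref{pos}, $-Y_i'\le\Lambda(1-u_*)+C\mu$. Differentiating the definition of $k$ gives
\[
k'\le\big(\Lambda(1-u_*)+C\mu\big)k .
\]
By \eqref{ZW},
\[
(W^2+kZ^2)'=(k'-2k)Z^2+O\big(\mu N(|W|+|Z|)\big).
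\]
Condition \eqref{floor} makes $k'-2k\le-\kappa_2$ for a constant $\kappa_2>0$. Consider the Lyapunov functional
\[
V=W^2+kZ^2+\alpha(N^2-WZ).
\]
For small $\alpha>0$ it is equivalent to $W^2+Z^2+N^2$. By \eqref{ZW}, \eqref{Nineq} and Young's inequality,
\begin{align*}
V'\le{}&-\kappa_2Z^2+\alpha\big(CZ^2-\tfrac12W^2-\kappa N^2+C\Delta^2\big)\\
&+C\mu(W^2+Z^2+N^2).
\end{align*}
Choose first $\alpha$ and then $\eps$ small. We obtain $V'\le-2\gamma V+C\Delta^2$ with $\gamma>0$. Since $V\le C$ at $s=R$, it follows that $N\le C(e^{-\gamma s}+\Delta)$. This proves \eqref{iss}.
\end{proof}

For nonnegative dosing with mean rate below $1$, the assumptions on the trajectories can be replaced by assumptions on the schedule.

\begin{corollary}\label{cor}
Fix $R\ge1$ and $p_0\ge0$. Let $p_0\le p\le R$ and
\begin{equation}\label{mean}
\int_{s_1}^{s_2}p\,ds\le\Big(1-\frac1R\Big)(s_2-s_1)+R\quad(0\le s_1<s_2).
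\end{equation}
Assume that $\Lambda(1-p_0)<2$ or that $p\equiv p_0$. For small $\eps$, all solutions with $R$-regular initial states are global, satisfy $|y|\le C$, and obey \eqref{iss} with $\Delta=0$.

If $p$ is $T$-periodic with mean $\bar p$, then $y$ converges exponentially to a $T$-periodic function $y_\infty$. This function does not depend on the initial state, and
\begin{equation}\label{dose}
\frac1T\int_0^Te^{-y_\infty}ds=1-\bar p+O(\mu).
\end{equation}
\end{corollary}

\begin{proof}
Suppose for the moment that the remainders in \eqref{pert} are at most $\min(1,\Lambda)/(4R)$ in modulus. The function $G=\Lambda(U-1)^2/2+e^{-Y}-U$ then satisfies $G'\le-G/2+C$, because the terms $\Lambda(U-1)e^{-Y}$ cancel. So $|U|$ and $e^{-Y}$ are bounded. Whenever $Y+\Lambda U$ exceeds a suitable constant, we have $e^{-Y}\le1/(2R)$, and hence
\[
(Y+\Lambda U)'\le\Lambda(p-1+1/R).
\]
By \eqref{mean}, this quantity can rise by at most $\Lambda R$ further. Thus $|Y|\le R_1$, where $R_1\ge R$ depends only on $R$ and the fixed parameters. Apply Lemmas \ref{lem:apriori} and \ref{lem:red} with $R_1+2$ in place of $R$. For small $\eps$ the remainders are as supposed while $|y|\le R_1+2$, and then $|y|\le R_1+1$. The solution is therefore global and bounded.

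If $\Lambda(1-p_0)<2$, choose $u_*<p_0$ satisfying \eqref{floor}. Since $U'\ge-U+p_0-C\mu$, we have $u\ge u_*$ after a bounded slow time.

If $p\equiv p_0$, then $p_0<1$ by \eqref{mean}. The proper function $\Lambda(u-1)^2/2+e^{-y}+(1-p_0)y$ has derivative $-\Lambda(u-1)^2$ along \eqref{toda}. By LaSalle's principle the equilibrium, at which $u=1$, attracts compact sets uniformly. Comparing \eqref{pert} with \eqref{toda} on $[s-S,s]$, for a large fixed $S$, gives $u(s)\ge u_*:=1-1/\Lambda$ for all $s\ge S$.

In both cases Theorem \ref{thm:ent} applies with a larger $R$. For periodic $p$, apply it also to the shifts of one solution by $nT$ and $(n+1)T$, with $n$ fixed and large. Their initial states are regular by Lemma \ref{lem:apriori}. Then $y(s+T)-y(s)$ decays exponentially, which gives $y_\infty$. Averaging $(Y+\Lambda U)'=\Lambda(e^{-y}-1+p)+O(\mu)$ over a long time gives \eqref{dose}.
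\end{proof}

\begin{remark*}
For $\Lambda<2$ the corollary holds with $p_0=0$. For any $\Lambda$, a basal infusion $p_0>1-2/\Lambda$ guarantees entrainment to the injections given on top of it, within the limit \eqref{mean}. Formula \eqref{dose} gives the amount required. Keeping $y_\infty\ge L$ costs a mean dose of at least $1-e^{-L}-O(\mu)$, whatever the interval. For $L\ge0$, constant delivery attains this bound up to $O(\mu)$.
\end{remark*}

\subsection{Chaos}

The next theorem shows that the constant $2$ in \eqref{floor} cannot be increased.

\begin{theorem}\label{thm:chaos}
Let $u_*\ge0$ satisfy $\Lambda(1-u_*)>2$. There are a smooth $T$-periodic input $p$ and numbers $R\ge1$, $s_*\in[0,T]$, $L_-<L_+$ and $\eps_0>0$ such that the following holds for $0<\eps<\eps_0$.

For every sequence of signs $(\omega_n)_{n\ge0}$, there is a global solution of \eqref{m1}--\eqref{m4} with input $p$ and an $R$-regular initial state such that $c>0$, $u>u_*$ and $|y|\le R$ at all times, and
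\begin{align*}
y(s_*+nT)&\ge L_+\quad\text{if }\omega_n=+,\\
y(s_*+nT)&\le L_-\quad\text{if }\omega_n=-.
\end{align*}
If $\Lambda\ge\Lambda_0$, the same conclusion holds with $u_*=0$ for a train of identical, equally spaced, nonnegative rectangular injections with mean $\bar p<1$.
\end{theorem}

One schedule thus produces at least $2^n$ length records in $n$ periods. They are separated by a fixed multiple of the diffusion length, independently of $\eps$. In the case of injections, Corollary \ref{cor} shows that constant delivery of the same mean dose drives all these initial states to one length.

\begin{proof}
Take $p$ and its horseshoe from Lemma \ref{lem:ramp}, or from Lemma \ref{lem:kick} for the last statement. To a point $(y,u)\in Q$ associate the state
\begin{equation}\label{lift}
l=l_*+y,\qquad c=e^{x-l}-e^{-l}+(1+\lambda)\eps u .
\end{equation}
Its slow variables \eqref{slow} are exactly $(y,u)$, and $v_x=0$, so $t_\eps=0$. Choose $R$ such that these states are $R$-regular, $|p|\le R$, and all solutions of \eqref{toda} starting in $Q$ satisfy $|y|\le R-1$ on $[0,T]$.

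Suppose that a solution starting from \eqref{lift} has $|y|\le R$ on $[0,nT]$ and $(y,u)(nT)\in Q$. By Lemmas \ref{lem:apriori} and \ref{lem:red} and Gronwall's inequality, it extends to $(n+1)T$ with $|y|\le R$. On this period, $(y,u)$ stays within $C\mu$ of the solution of \eqref{toda} that starts at $(y,u)(nT)$. The constant $C$ does not depend on $n$, because \eqref{apriori} is uniform in time. Take $\eps$ so small that
\[
C\mu\le\min\{\delta/2,\ (y_+-y_-)/3\}.
\]

Fix a crossing $\Gamma_0$, defined on a compact interval $I_0$, and use \eqref{lift} along it as a path of initial states. Let $\Gamma_n$ denote $(y,u)(nT)$ as a function of the path parameter. Assume that $\Gamma_n$ is a crossing on a closed interval $I_n$, and that the corresponding solutions have $|y|\le R$ up to $nT$. Then $\Gamma_{n+1}$ is continuous on $I_n$ and lies within $\delta$ of $\Phi\circ\Gamma_n$. Definition \ref{def:hs}, with the sign $\omega_n$, gives a closed interval $I_{n+1}\subset I_n$ on which $\Gamma_{n+1}$ is a crossing.

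For parameters in $I_{n+1}$ we have $u\ge u_*+\delta/2$ on $[nT,(n+1)T]$. By \eqref{pos}, $c>0$ there when $\eps$ is small. The required inequality at $s_*+nT$ holds with $L_\pm=y_\pm\mp(y_+-y_-)/3$. The nested compact intervals $I_n$ have a common point, and this point gives the solution.
\end{proof}

\section{Numerical Values}

For the biological constants of \cite[Table I]{source}, with $b=1\,{\rm m}^{-1}$, we find
\begin{gather*}
\eps=0.05,\quad\lambda=0.004,\quad\nu\approx21.2,\\
\rho\approx1.00,\quad\theta\approx0.98,\quad\Lambda\approx1.03 .
\end{gather*}
The diffusion length is $1$ mm, the length $l_*$ corresponds to about $6$ mm, and one unit of slow time is about $24$ days. Our regime therefore describes growth over millimeters and weeks, and it does not include the $12\,\mu$m example of \cite{source}. The nominal value of $\Lambda$ is below the threshold, but halving $\tilde r_{\rm g}$ alone raises it to about $2.05$. These figures only indicate the scales. We have not computed $\eps_0$, and we do not claim that it exceeds $0.05$.

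\section{Conclusion}

For slow degradation, and for the range of doses, lengths and initial profiles considered here, every schedule determines the long-term length of an axon with nonnegative concentration when $\Lambda<2$. When $\Lambda>2$, some periodic schedule makes the length chaotic, and $1-2/\Lambda$ is the sharp floor on the scaled soma concentration that prevents this. The chaotic input near the threshold may take negative values. For nonnegative injections we have proved chaos only for $\Lambda\ge\Lambda_0$, and the exact threshold in that class remains open. So do the borderline case $\Lambda=2$, explicit values of $\eps_0$, and entrainment from arbitrary initial profiles.

\begin{thebibliography}{99}

\bibitem{demir24} C.~Demir, M.~Diagne, and M.~Krstic, ``Periodic event-triggered boundary control of neuron growth with actuation at soma,'' arXiv:2404.19206, 2024.

\bibitem{demir21} C.~Demir, S.~Koga, and M.~Krstic, ``Neuron growth control by PDE backstepping: Axon length regulation by tubulin flux actuation in soma,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021, pp. 649--654.

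\bibitem{demir22} ------, ``Neuron growth output-feedback control by PDE backstepping,'' in \emph{Proc. American Control Conf.}, 2022, pp. 4159--4164.

\bibitem{source} ------, ``Event-triggered control of neuron growth with actuation at soma,'' arXiv:2310.00131, 2023.

\bibitem{diehl16} S.~Diehl, E.~Henningsson, and A.~Heyden, ``Efficient simulations of tubulin-driven axonal growth,'' \emph{J. Comput. Neurosci.}, vol.~41, 2016.

\bibitem{diehl14} S.~Diehl, E.~Henningsson, A.~Heyden, and S.~Perna, ``A one-dimensional moving-boundary model for tubulin-driven axonal growth,'' \emph{J. Theor. Biol.}, vol. 358, pp. 194--207, 2014.

\bibitem{folz} F.~Folz \emph{et al.}, ``The sound of an axon's growth,'' arXiv:1807.04799, 2018.

\bibitem{kennedy} J.~Kennedy and J.~A. Yorke, ``Topological horseshoes,'' \emph{Trans. Amer. Math. Soc.}, vol. 353, pp. 2513--2530, 2001.

\bibitem{kurz} T.~Kurz and W.~Lauterborn, ``Bifurcation structure of the Toda oscillator,'' \emph{Phys. Rev. A}, vol.~37, pp. 1029--1031, 1988.

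\bibitem{lsu} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.

\bibitem{lee} H.~Lee, R.~J. McKeon, and R.~V. Bellamkonda, ``Sustained delivery of thermostabilized chABC enhances axonal sprouting and functional recovery after spinal cord injury,'' \emph{Proc. Natl. Acad. Sci.}, vol. 107, pp. 3340--3345, 2010.

\bibitem{lions} J.-L. Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, vol.~II. Springer, 1972.

\bibitem{mclean} D.~R. McLean and B.~P. Graham, ``Stability in a mathematical model of neurite elongation,'' \emph{Math. Med. Biol.}, vol.~23, pp. 101--117, 2006.

\bibitem{mironov} V.~I. Mironov \emph{et al.}, ``Oscillations in a neurite growth model with extracellular feedback,'' arXiv:1311.4851, 2013.

\bibitem{nikolaev} E.~V. Nikolaev, S.~J. Rahi, and E.~D. Sontag, ``Subharmonics and chaos in simple periodically forced biomolecular models,'' \emph{Biophys. J.}, vol. 114, pp. 1232--1240, 2018.

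\bibitem{oppo} G.~L. Oppo and A.~Politi, ``Toda potential in laser equations,'' \emph{Z. Phys. B}, vol.~59, pp. 111--115, 1985.

\bibitem{papini} D.~Papini and F.~Zanolin, ``On the periodic boundary value problem and chaotic-like dynamics for nonlinear Hill's equations,'' \emph{Adv. Nonlinear Stud.}, vol.~4, pp. 71--91, 2004.

\bibitem{pascoletti} A.~Pascoletti and F.~Zanolin, ``Example of a suspension bridge ODE model exhibiting chaotic dynamics: A topological approach,'' \emph{J. Math. Anal. Appl.}, vol. 339, pp. 1179--1198, 2008.

\bibitem{pavlov} A.~Pavlov, A.~Pogromsky, N.~van~de Wouw, and H.~Nijmeijer, ``Convergent dynamics, a tribute to Boris Pavlovich Demidovich,'' \emph{Syst. Control Lett.}, vol.~52, pp. 257--261, 2004.

\bibitem{russo} G.~Russo, M.~di~Bernardo, and E.~D. Sontag, ``Global entrainment of transcriptional systems to periodic inputs,'' \emph{PLoS Comput. Biol.}, vol.~6, e1000739, 2010.

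\end{thebibliography}

\end{document}
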